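\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{\hat\beta}
\newcommand{\la}{\lambda}

\title{\bf Prediction guarantees for the heat flow penalty\\ via a comparison of norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat flow penalty of Ghosh and Mukherjee selects variables in groups that are known only through a network. We give a short proof of their slow-rate and fast-rate prediction bounds. On each group, the gap between this penalty and the group lasso penalty is a rescaled squared Hellinger distance. The two penalties therefore agree, on the whole parameter space, up to a factor exponentially close to one. After that, one comparison of the objective at the estimator and at the true parameter finishes the proof. The argument needs no localisation and no auxiliary group lasso estimator, and it improves the decay of the remainder from $e^{-t\la_g/2}$ to $e^{-2t\la_g}$, where $t$ is the flow time and $\la_g$ the spectral gap. As complements, we show that the remainder disappears after a finite time, and we find the smallest multiple of the noise threshold at which the fast rate holds for sparse signals.
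\end{abstract}

\section{Introduction}

Predictors in high-dimensional regression often come in groups, of which only a few affect the response. The groups themselves may be unavailable even when a network of relations between the predictors is at hand. Diffusion is a natural tool in this situation, since heat spreads evenly over each connected component of a network without the components ever being listed.

\citet{GM22} turned this observation into a penalty. Their main result, Theorem 1 of that paper, says that penalised least squares then predicts at the rates of the group lasso, up to a remainder of order $p^{3/2}e^{-t\la_g/2}$, where $p$ is the number of predictors.

In this note we derive that theorem from one inequality between the heat flow penalty $\Lambda_t$ and the group lasso penalty $\GL$. If $T$ is the size of the largest group, then
\[
 \big(1-\tfrac12Te^{-2t\la_g}\big)\GL(\beta)\le\Lambda_t(\beta)\le\GL(\beta)
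 \qquad\text{for all }\beta\in\R^p,\ t\ge0 .
\]
Because this holds for every $\beta$, we may apply it at the estimator without first finding out where the estimator lies. The complete proof is in Appendix~\ref{app:main}, and the only result it quotes is Gaussian concentration. Appendix~\ref{app:extra} proves two complements, on which the main proof does not depend.

\section{The group lasso and its diffusion analogues}

The group lasso was introduced by \citet{YL06}. Its slow and fast prediction rates were established by \citet{LPGT11}, using the basic inequality and restricted eigenvalue method of \citet{BRT09}. The statistical half of our proof is this standard argument, written out in full.

\citet{GM22} reach the group lasso theory in several stages. They approximate the penalty through an eigenvector expansion and the mean value theorem, treating active and inactive groups separately. They make this estimate uniform on a ball under a non-degeneracy condition. They then use a theorem of \citet{LPGT11} to place an exact group lasso solution in the ball, deduce that their estimator nearly minimises the group lasso objective, and derive an approximate oracle inequality. The comparison displayed above makes these stages unnecessary.

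An expanded account of the method is given by \citet{GM25}; our remarks on hypotheses and proofs refer to the 2022 text. Recently \citet{CGLMT26} constructed a different diffusion penalty, a norm that tends to the exclusive lasso norm. Their analysis also passes through near-minimisation of the limiting objective.

Our comparison rests on two classical facts. Squared Hellinger distance is at most chi-square divergence \citep{T09}, and the latter decays along a reversible Markov chain at twice the spectral gap \citep{LP17}. Our contribution is to recognise them in the penalty.

\section{Geometry of the heat flow penalty}\label{sec:pen}

Let $G$ be a graph on $\{1,\dots,p\}$ with at least one edge. Let $L$ be its Laplacian and $\la_g$ the least positive eigenvalue of $L$. The groups are the connected components $\mathcal C_1,\dots,\mathcal C_k$, of sizes $T_1,\dots,T_k$, and $T=\max_jT_j$.

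We write $\|\cdot\|$ for the Euclidean norm and $\beta^j$ for the restriction of $\beta$ to $\mathcal C_j$. For a set $A$ of groups, $\beta_A$ is obtained from $\beta$ by setting all other groups to zero. Put $A(\beta)=\{j:\beta^j\ne0\}$ and $\|\beta\|_{2,1}=\sum_j\|\beta^j\|$. The two penalties are
\[
 \GL(\beta)=\sum_{j=1}^k\sqrt{T_j}\,\|\beta^j\|,\qquad
 \Lambda_t(\beta)=\sum_{i=1}^p\sqrt{\big(e^{-tL}(\beta\odot\beta)\big)_i},
\]
where $\odot$ is the entrywise product. We allow $t=\infty$, with $\Lambda_\infty=\GL$.

The matrix $e^{-tL}$ is the transition matrix of the continuous-time random walk on $G$. It is symmetric and block diagonal over the groups, with nonnegative entries and unit row sums. Each summand $(\sum_l(e^{-tL})_{il}\beta_l^2)^{1/2}$ of $\Lambda_t$ is thus a weighted Euclidean seminorm. Consequently $\Lambda_t$, although described as non-convex by \citet{GM22,GM25}, is a norm of the type studied by \citet{JAB11}. It is also additive over the groups.

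\section{Theoretical guarantees}

We observe $y=X\beta^*+\xi$, where $X\in\R^{n\times p}$ is fixed and $\xi\sim N(0,\sigma^2I_n)$. A random design independent of $\xi$ is covered by conditioning. With $\|u\|_n=\|u\|/\sqrt n$, the objective is
\[
 F_{t,\la}(\beta)=\tfrac12\|y-X\beta\|_n^2+\la\Lambda_t(\beta).
\]
Let $X_j$ consist of the columns in $\mathcal C_j$. For $0<\eta<1$, set
\[
 x=\log\frac1\eta,\qquad \tau_j=\frac{\sigma\|X_j\|_{\op}}{n},\qquad
 \la_0=\max_j\ \tau_j\Big(1+2\sqrt{x/T_j}\Big).
\]
This $\la_0$ is the threshold $\sigma\Lambda(X;\eta)/\sqrt n$ of \citet{GM22}.

\medskip\noindent\textit{Property $\RE(s)$.} Let $1\le s\le k$ and $\kappa>0$. The design satisfies $\RE(s)$ with parameter $\kappa$ if
\[
 \|Xv\|_n\ge\kappa\|v_A\|\quad\text{whenever }|A|\le s\text{ and }\GL(v_{A^c})\le3\,\GL(v_A).
\]
This is Assumption 3.1 of \citet{LPGT11}; its transcription in \citet{GM22} has a misplaced square root. As in the former paper, $s$ is always an upper bound for $|A(\beta^*)|$.

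\begin{theorem}\label{thm:main}
Let $t\in[0,\infty]$ and $\la\ge\la_0$. Let $\hb$ minimise $F_{t,\la}$ over an arbitrary set containing $\beta^*$, and put $R=\la Te^{-2t\la_g}\GL(\hb)$. With probability at least $1-k\eta$,
\begin{equation}\label{eq:slow}
 \|X(\hb-\beta^*)\|_n^2\le4\la\sqrt T\,\|\beta^*\|_{2,1}+R .
\end{equation}
Suppose in addition that $\RE(s)$ holds with parameter $\kappa$, and that either $s=k$ or $\la\ge2\la_0$. Then, on the same event,
\begin{equation}\label{eq:fast}
 \|X(\hb-\beta^*)\|_n^2\le\frac{16\,s\la^2T}{\kappa^2}+2R .
\end{equation}
\end{theorem}

\subsection{Recovering the theorem of Ghosh and Mukherjee}

Their theorem concerns the minimiser over a ball of radius $\epsilon\le\epsilon_0$ about $\beta^*$. The ball is Euclidean in their main text, and is defined by $\|X\cdot\|_n$ in their Appendix B. They assume $\la\ge\la_0$ and $8T\la\|\beta^*\|_{2,1}\le\epsilon$ (with $\la^2$ for $\la$ in the main text). With probability at least $1-2k\eta$, they assert the bounds
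\[
 O\big(\la T\|\beta^*\|_{2,1}+p^{3/2}e^{-t\la_g/2}\big)
 \quad\text{and, under $\RE(s)$,}\quad
 O\big(s\la^2T/\kappa^2+p^{3/2}e^{-t\la_g/2}\big).
\]
Theorem~\ref{thm:main} applies to both kinds of ball, and two points remain to be checked.

\textit{The remainder.} Their implied constant involves $C=\sup\|\beta\odot\beta\|$, taken over the ball of radius $\epsilon_0$. By Cauchy--Schwarz, $\GL(\hb)\le\sqrt p\,\|\hb\|\le p^{3/4}\sqrt C$. Hence
\[
 R\le\la\sqrt{TC}\;p^{5/4}e^{-2t\la_g}.
\]
For $\beta^*\neq0$, their upper restriction on $\la$ bounds $\la\sqrt T$ in terms of $\|\beta^*\|_{2,1}$ and $\epsilon_0$. So $R$ is of the required order. Their appendix version also admits $\beta^*=0$, which is covered in Section~\ref{sec:time}.

\textit{The range of $\la$.} The radius $\epsilon_0$ is specified in their Appendix B by the requirement that
\[
 \min_{j\in A(\beta)}\frac{\|\beta^j\|^2}{2T_j\|\beta\odot\beta\|}
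\]
be bounded away from zero on the ball. This forces $s=k$. Indeed, if $s<k$, then some block $\beta^{*j}$ vanishes, and the ball has a nonzero interior point whose $j$-th block vanishes. A small perturbation of that block makes the ratio arbitrarily small. Thus, under their hypotheses, \eqref{eq:fast} holds for every $\la\ge\la_0$.

Sparse signals, with $s<k$, are of course the intended application. Theorem~\ref{thm:main} covers them too, for $\la\ge2\la_0$. The same factor $2$ appears in condition (3.1) of \citet{LPGT11}, whose argument \citet{GM22} invoke. Section~\ref{sec:tuning} shows that some factor larger than one is necessary.

\subsection{The flow time}\label{sec:time}

The threshold $\la_0$ has a little slack, which eventually absorbs the remainder.

\begin{corollary}\label{cor:time}
If $\eta\le\frac12$ and $t\ge\log(6T^{3/2})/(2\la_g)$, then Theorem~\ref{thm:main} holds with $R$ replaced by $0$.
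\end{corollary}

This time depends neither on $n$ nor on the target accuracy. The corollary also settles the degenerate cases $\beta^*=0$ and $C=\infty$ for the ball defined by $\|X\cdot\|_n$. At earlier times we have $p^{3/2}e^{-t\la_g/2}\ge6^{-1/4}>\frac12$, while the squared prediction error on that ball is at most $\epsilon^2$. So for all $t$ the remainder there may be replaced by $2\epsilon^2p^{3/2}e^{-t\la_g/2}$. The restriction $\eta\le\frac12$ costs nothing, since otherwise $1-2k\eta<0$.

\subsection{The tuning parameter for sparse signals}\label{sec:tuning}

For completeness, we describe what happens when $s<k$ and $\la_0\le\la<2\la_0$.

\begin{proposition}\label{prop:tuning}
Let $\hb$ and $R$ be as in Theorem~\ref{thm:main}, and assume $\RE(s)$ with parameter $\kappa$.
\begin{enumerate}
\item[(a)] If $\la\ge(3/\sqrt8)\la_0$, then \eqref{eq:fast} holds with probability at least $1-k\eta$.
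\item[(b)] If $\la\ge\la_0$, then the same is true with $k$ in place of $s$ in \eqref{eq:fast}.
\item[(c)] For each $c\in[1,3/\sqrt8)$ there are $\kappa,d>0$ with the following property. For every $k\ge2$ there is a sequence of problems with $k$ groups and $s=\sigma=\|\beta^*\|=1$, satisfying $\RE(1)$ with parameter $\kappa$, in which $\la=c\la_0$, $k\eta\to0$, $T\la\to0$ and
\[
 \mathbb P\big(\|X(\hb-\beta^*)\|_n^2\ge d\,(k-1)\la^2T\big)\to1 .
\]
Here $\hb$ is the minimiser over the unit ball about $\beta^*$, of either kind, and $t$ is infinite or sufficiently large.
\end{enumerate}
\end{proposition}

In particular, for sparse signals the fast rate with a constant independent of $k$ is false at $\la=\la_0$. It becomes true exactly at $(3/\sqrt8)\la_0\approx1.061\la_0$.

\section{Conclusion}

The heat flow penalty is a norm, and it approaches the group lasso norm uniformly in relative error. This is enough to run the usual prediction argument on the heat flow estimator itself. Like the original theorem, our results take the groups to be exact connected components. Networks with a few edges between groups would need a comparison at intermediate times, which we have not attempted.

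\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section{Theoretical analysis}\label{app:main}

\subsection{Statements of auxiliary results}

From now on, $\delta=Te^{-2t\la_g}$.

\begin{lemma}\label{lem:compare}
For all $\beta\in\R^p$ and $t\ge0$, we have $(1-\delta/2)\GL(\beta)\le\Lambda_t(\beta)\le\GL(\beta)$.
\end{lemma}

We also use Gaussian concentration \citep[Theorem 5.6]{BLM13}: a $\tau$-Lipschitz function of a standard Gaussian vector $g$ exceeds its mean by more than $\tau\sqrt{2x}$ with probability at most $e^{-x}=\eta$. Let $W$ be a matrix of rank at most $m$ with $\|W\|_\op\le\tau$, and let $w$ be a fixed vector. Since $\mathbb E\|Wg+w\|^2\le m\tau^2+\|w\|^2$, we get
\begin{equation}\label{eq:gauss}
 \|Wg+w\|\le\sqrt{m\tau^2+\|w\|^2}+\tau\sqrt{2x}
 \quad\text{with probability at least }1-\eta .
\end{equation}

\subsection{Proofs of the main results}

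\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Both penalties are homogeneous and additive over groups. So we may work on a single group, of size $m\le T$, and assume $\|\beta\|^2=m$. Then $\GL(\beta)=m$.

The vectors $f=\beta\odot\beta$ and $h=e^{-tL}f$ are nonnegative, and each has sum $m$. Therefore
\[
 \GL(\beta)-\Lambda_t(\beta)=m-\sum_i\sqrt{h_i}=\frac12\sum_i\big(\sqrt{h_i}-1\big)^2\ge0 .
\]
Now $|\sqrt{h_i}-1|\le|h_i-1|$, and $h-\one=e^{-tL}(f-\one)$ with $f-\one$ orthogonal to the constants. Also $\|f-\one\|^2=\|f\|^2-m\le m^2$. Hence
\[
 \GL(\beta)-\Lambda_t(\beta)\le\tfrac12\|h-\one\|^2\le\tfrac12e^{-2t\la_g}m^2\le\tfrac{\delta}{2}\,\GL(\beta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Delta=\hb-\beta^*$ and $Q=\|X\Delta\|_n^2$. By \eqref{eq:gauss} with $w=0$ and a union bound, with probability at least $1-k\eta$,
\begin{equation}\label{eq:noise}
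 \tfrac1n\|X_j^\top\xi\|\le\tau_j\big(\sqrt{T_j}+\sqrt{2x}\big)\le\la_0\sqrt{T_j}\qquad\text{for all }j .
\end{equation}
On this event, Cauchy--Schwarz gives $\frac1n\langle\xi,X\Delta\rangle\le\la_0\GL(\Delta)$. Expanding $F_{t,\la}(\hb)\le F_{t,\la}(\beta^*)$ and then applying Lemma~\ref{lem:compare}, we find
\begin{align}
 Q&\le\tfrac2n\langle\xi,X\Delta\rangle+2\la\big(\Lambda_t(\beta^*)-\Lambda_t(\hb)\big)\label{eq:basic0}\\
  &\le2\la_0\GL(\Delta)+2\la\big(\GL(\beta^*)-\GL(\hb)\big)+R.\label{eq:basic}
\end{align}
Since $\la_0\le\la$ and $\GL(\Delta)\le\GL(\hb)+\GL(\beta^*)$, this gives $Q\le4\la\GL(\beta^*)+R$. That proves \eqref{eq:slow}.

For the fast rate, choose $A\supseteq A(\beta^*)$ with $|A|=s$, and put $M=\sqrt{sT}/\kappa$. For every $v\in\R^p$,
\begin{equation}\label{eq:re}
 \GL(v_A)-\tfrac13\GL(v_{A^c})\le M\|Xv\|_n .
\end{equation}
Indeed, either the left side is negative, or $\RE(s)$ applies and gives $\GL(v_A)\le\sqrt{sT}\|v_A\|\le M\|Xv\|_n$.

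Let $a=\GL(\Delta_A)$ and $b=\GL(\Delta_{A^c})$. Then $\GL(\Delta)=a+b$, and $\GL(\beta^*)-\GL(\hb)\le a-b$ by the triangle inequality. If $s=k$, then $b=0$ and \eqref{eq:basic} gives $Q\le4\la a+R$. If $\la\ge2\la_0$, it gives $Q\le\la(3a-b)+R$. In either case, by \eqref{eq:re},
\begin{equation}\label{eq:finish}
 Q\le4\la M\sqrt Q+R\le\tfrac12Q+8\la^2M^2+R,
\end{equation}
which rearranges to \eqref{eq:fast}.
\end{proof}

\section{Analysis of the flow time and the tuning parameter}\label{app:extra}

We keep the notation of the preceding proof.

\subsection{Removing the remainder}

Here we use that $\Lambda_t$ is a decomposable norm in the sense of \citet{NRWY12}.

\begin{proof}[Proof of Corollary~\ref{cor:time}]
The hypotheses say that $x\ge\log2$ and $\delta\le1/(6\sqrt T)$. Hence
\[
 \frac{\sqrt{T_j}+\sqrt{2x}}{\sqrt{T_j}+2\sqrt x}
 =1-\frac{2-\sqrt2}{2+\sqrt{T_j/x}}\le1-\frac1{6\sqrt T}\le1-\delta .
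\]
So \eqref{eq:noise} and \eqref{eq:basic} hold with $(1-\delta)\la_0$ in place of $\la_0$. In the slow-rate argument this gains $2\la\delta\GL(\hb)=2R$, and thus $Q\le4\la\GL(\beta^*)$.

Next, $\Lambda_t$ is a norm that is additive over groups. With Lemma~\ref{lem:compare}, this gives
\[
 \Lambda_t(\beta^*)-\Lambda_t(\hb)\le\Lambda_t(\Delta_A)-\Lambda_t(\Delta_{A^c})\le a-(1-\delta/2)b .
\]
By \eqref{eq:basic0}, $Q\le2(1-\delta)\la_0(a+b)+2\la a-(2-\delta)\la b$. This is at most $4\la a$ if $s=k$, and at most $\la(3a-b)$ if $\la\ge2\la_0$. Hence \eqref{eq:finish} holds without $R$.
\end{proof}

\subsection{Upper bounds for small tuning parameters}

We combine two known devices: projecting the noise on the active columns \citep{DHL17}, and using a dual certificate \citep{ZZ12,OG19}.

\begin{proof}[Proof of Proposition~\ref{prop:tuning}(a) and (b)]
Let $z^j=\sqrt{T_j}\,\beta^{*j}/\|\beta^{*j}\|$ for $j\in A(\beta^*)$, and $z^j=0$ otherwise. Then $\GL(\beta^*)-\GL(\hb)\le-\langle z,\Delta\rangle-b$. By \eqref{eq:re}, for all $v$,
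\[
 -\langle z,v\rangle\le\GL(v_A)\le M\|Xv\|_n+\tfrac13\GL(v_{A^c}).
\]
By the Hahn--Banach theorem, a linear form dominated by a sum of two seminorms is a sum of two linear forms, one dominated by each. So there is a deterministic $w$, with $w_A=0$ and $\|w^j\|\le\sqrt{T_j}/3$, such that $-\langle z,v\rangle\le M\|Xv\|_n+\langle w,v\rangle$ for all $v$.

In case (a), let $P$ be the orthogonal projection on the span of the columns in the groups of $A$, and let $q=s$. In case (b), let $P$ project on the span of all columns, and let $q=k$. Put $Z_j=X_j^\top(I-P)\xi/n$. From \eqref{eq:basic0} and Lemma~\ref{lem:compare},
\begin{equation}\label{eq:proj}
 Q\le2\big(\|P\xi\|_n+\la M\big)\sqrt Q
 +2\sum_{j\notin A}\Big(\|Z_j+\la w^j\|-\la\sqrt{T_j}\Big)\|\Delta^j\|+R .
\end{equation}
Applying $\RE(s)$ to a vector supported on one group shows that $\tau_j\ge\sigma\kappa/\sqrt n$ for every $j$. So by \eqref{eq:gauss}, with probability at least $1-\eta$,
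\[
 \|P\xi\|_n\le\frac\sigma{\sqrt n}\big(\sqrt{qT}+\sqrt{2x}\big)\le\frac{\la_0\sqrt{qT}}\kappa .
\]
If the sum in \eqref{eq:proj} is nonpositive, we obtain \eqref{eq:finish} with $\sqrt{qT}/\kappa$ in place of $M$, as required. In case (b) the sum is nonpositive because every $Z_j$ vanishes.

In case (a), use \eqref{eq:gauss} and the bound $2\tau_j\sqrt{x/T_j}\le\la_0-\tau_j$. For each $j\notin A$, with probability at least $1-\eta$,
\[
 \|Z_j+\la w^j\|\le\sqrt{T_j}\,\phi(\tau_j),\qquad
 \phi(u)=\sqrt{u^2+\la^2/9}+\frac{\la_0-u}{\sqrt2}.
\]
The hypothesis $\la_0\le\sqrt8\,\la/3$ gives both $\phi(0)\le\la$ and $\phi(\la_0)\le\la$. Since $\phi$ is convex and $0\le\tau_j\le\la_0$, we have $\phi(\tau_j)\le\la$, so the sum is nonpositive. We have used $1+k-s\le k$ events in all.
\end{proof}

\subsection{The matching example}

The example below makes every inactive group fit a fixed fraction of its noise. For related effects of small tuning parameters, see \citet{B18}.

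\begin{proof}[Proof of Proposition~\ref{prop:tuning}(c)]
Since $c^{-2}>8/9$, we can choose $\rho\in(0,\frac13)$ with $\theta:=\sqrt{\rho^2+c^{-2}}-1>0$. Fix $k$, and let $G$ consist of $k$ cliques of size $T$. Put $n=T^3$ and $\eta=1/T$, and let $T\to\infty$.

Set aside $k$ disjoint blocks of $T$ coordinates in $\R^n$, also indexed by superscripts. Let $e$ be the first basis vector of $\R^T$, and let $D=\mathrm{diag}(\sqrt{1-\rho^2},1,\dots,1)$. Define $X=\sqrt n\,U$ by
\[
 (Uv)^1=v^1+\rho\Big(\sum_{j\ge2}v^j_1\Big)e,\qquad (Uv)^j=Dv^j\quad(j\ge2),
\]
with all other coordinates of $Uv$ equal to zero. Take $\beta^{*1}=e$ and $\beta^{*j}=0$ for $j\ge2$.

Each $U_j$ has orthonormal columns, so $\la=c\la_0\sim c/\sqrt n$ and $T\la\to0$. For $j\ge2$ we have $\|Uv\|\ge\sqrt{1-\rho^2}\,\|v^j\|$. Also $\|Uv\|\ge\|v^1\|-\rho\sum_{j\ge2}\|v^j\|$. These two bounds give $\RE(1)$ with $\kappa=1-3\rho$. They also give $\|v\|\le C_k\|Uv\|$, with $C_k$ independent of $T$.

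First let $t=\infty$. By \eqref{eq:slow}, $Q\to0$ in probability, and hence $\|\Delta\|\to0$ in probability. So with probability tending to one, $\hb$ is interior to the ball and $\hb^1\ne0$. Write $r=y-X\hb$ and $\ell=\la\sqrt{nT}\sim c\sqrt T$. The first-order conditions then read
\[
 r^1=\ell\,\hb^1/\|\hb^1\|,\qquad \|\rho\,r^1_1e+Dr^j\|\le\ell\quad(j\ge2).
\]
In particular, $r^1_1=(1+o_P(1))\ell$. Since $X\Delta=\xi-r$, for $j\ge2$ we obtain
\[
 \|(X\Delta)^j\|\ge\|D\xi^j-Dr^j\|\ge\|\rho\,r^1_1e+D\xi^j\|-\ell=(\theta+o_P(1))\,\ell .
\]
For the last step, the first coordinate of $\rho\,r^1_1e+D\xi^j$ is $(\rho+o_P(1))\ell$. By the law of large numbers, the remaining coordinates have norm $(c^{-1}+o_P(1))\ell$. Summing squares over $j$ gives
\[
 Q\ge(k-1)\big(\theta^2+o_P(1)\big)\la^2T,
\]
so we may take $d=\theta^2/2$.

Finally, fix $T$. Since $X$ is injective, the ball is compact and $F_{\infty,\la}$ is strictly convex. By Lemma~\ref{lem:compare}, $F_{t,\la}\to F_{\infty,\la}$ uniformly on the ball as $t\to\infty$, so the minimisers converge for every $\xi$. The conclusion therefore persists when $t$ is finite and sufficiently large in terms of $T$.
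\end{proof}

\end{document}
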